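# How many lexicographic criteria make a problem with equilibrium constraints uniquely solvable?

Claude

*Autonomous unpublished manuscript*

**Abstract**
We ask how many continuous upper-level criteria, ranked lexicographically, are needed to select exactly one lower-level solution at every parameter. The decision and parameter spaces are compact metric spaces, the latter of dimension $p$, and the lower-level solution map has nonempty values and a closed graph. We prove that $\max\{p+1,3\}$ equilibrium bifunctions suffice, whatever the decision space, and that they can make the problem Tikhonov well-posed at each fixed parameter. For $p\ge2$ this is the exact worst-case number. Objective functions are weaker: on the unit ball of $\mathbb R^m$, a $C^\infty$ problem with one real parameter can require $m$ of them. If the solution map is also lower semicontinuous, then $p+1$ objective functions suffice, and this is again sharp.

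**Keywords:** lexicographic equilibrium problems; equilibrium constraints; uniqueness; well-posedness; covering dimension

## 1 Introduction

The equilibrium problem of Blum and Oettli [1] gives a common form to optimization problems, variational inequalities, and games. Ranking several bifunctions by priority leads to lexicographic equilibrium problems, whose solvability was studied by Konnov [2] and Bianchi *et al.* [3].

Well-posedness of these problems was investigated by Anh *et al.* [4]. Wangkeeree *et al.* [5] extended the analysis to equilibrium and optimization problems with lexicographic equilibrium constraints. Their conditions for unique well-posedness in compact spaces [5, Theorems 3.2 and 4.1] are written for two criteria, and they assume that the lower-level problem has exactly one solution *for every parameter*. Since criteria of lower priority serve to break ties, it is natural to ask how many of them it takes to bring about such uniqueness.

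Some answers follow from known results. In $\mathbb R^m$, the $m$ coordinates break all ties. Under convexity assumptions, the parametric variational principles of Georgiev [6] and of Deville and Procházka [7] give a single perturbed objective whose minimizer depends continuously on the parameter. Without convexity, the closest result known to us is the general position theorem of Tuncali and Valov [8]. If the parameter space has dimension $p$ and the solution sets have dimension at most $r$, it gives $p+2r+1$ functions that separate the points of every solution set. This settles the case of totally disconnected solution sets, but the bound grows with $r$.

This paper determines when the dependence on the solution sets can be removed. We work with compact metric spaces and a lower-level solution map with nonempty values and a closed graph. The answer is different for the two kinds of upper level considered in [5]. For equilibrium criteria, $\max\{p+1,3\}$ always suffice, and $p+1$ can be necessary. For optimization criteria, there is no bound in terms of $p$, even when $p=1$. The bound $p+1$ returns for them under lower semicontinuity of the solution map, which corresponds to a central hypothesis of [4, 5].

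Section 2 states the problem and collects the topological tools. Section 3 treats equilibrium criteria, and Section 4 treats optimization criteria.

## 2 Preliminaries

Throughout, $X$ and $\Lambda$ are nonempty compact metric spaces. All metrics are denoted by $d$, and $\dim$ is the covering dimension. For $z\in\mathbb R^k$ we write $z\ge_l0$ if $z=0$ or the first nonzero coordinate of $z$ is positive, and $z<_l0$ otherwise. We put $e=(0,\dots,0,1)$.

A *constraint map* is a map $G:\Lambda\to2^X$ with nonempty values and a closed graph $\operatorname{gr}G\subseteq X\times\Lambda$. The lower-level solution map $S_f$ of [5] is a constraint map when its values are nonempty and the lower-level hypotheses of [5, Theorem 3.2] hold at all points.

A *system of $k$ equilibrium criteria* is a continuous map $F:X\times X\times\Lambda\to\mathbb R^k$ satisfying the usual condition $F(x,x,\lambda)=0$. For each $\lambda\in\Lambda$ it defines the problem

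(P$_\lambda$) find $\bar x\in G(\lambda)$ such that
$$F(\bar x,y,\lambda)\ge_l0,\quad\forall y\in G(\lambda).$$

As in problem (OPLEC) of [5], the upper level is solved separately for each $\lambda$. Following [4, 5], we put
$$\tilde S_F(\lambda,\varepsilon)=\{x\in G(\lambda)\mid F(x,y,\lambda)+\varepsilon e\ge_l0,\ \forall y\in G(\lambda)\},\qquad S_F(\lambda)=\tilde S_F(\lambda,0).$$

If $F(x,y,\lambda)=g(y,\lambda)-g(x,\lambda)$ for a continuous $g:X\times\Lambda\to\mathbb R^k$, we speak of *optimization criteria*. In this case we write $S_g(\lambda)$ for the solution set, which consists of the lexicographic minimizers of $g(\cdot,\lambda)$ on $G(\lambda)$. By Tietze's theorem, criteria of either kind need only be constructed for $x,y\in G(\lambda)$.

**Definition 2.1** A system $F$ *resolves* $G$ if, for every $\lambda\in\Lambda$, the set $S_F(\lambda)$ is a singleton and $\operatorname{diam}\tilde S_F(\lambda,\varepsilon)\to0$ as $\varepsilon\downarrow0$. In other words, every (P$_\lambda$) is Tikhonov well-posed.

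**Remark 2.2**

(i) For optimization criteria, uniqueness implies the condition on diameters. Indeed, the approximate solutions are the $\varepsilon$-minimizers of $g_k$ on the compact set of lexicographic minimizers of $(g_1,\dots,g_{k-1})$.

(ii) The parameter is kept fixed in Definition 2.1. Unique well-posedness along all sequences $\lambda_n\to\bar\lambda$, for all $\bar\lambda$, would force $G$ to have a continuous selection $\sigma$. When such a selection exists, the single objective $d(x,\sigma(\lambda))$ is enough.

(iii) Let $G(\lambda)=\operatorname{argmin}_X\varphi(\cdot,\lambda)$ with $\varphi$ continuous. Then (P$_\lambda$) is problem (LQEP$_\lambda$) of [5] with $K_1=K_2=X$ and $f=(\varphi(y,\lambda)-\varphi(x,\lambda),F)$. The auxiliary map $Z_f$ of [5] equals $G(\lambda)$ on $\operatorname{gr}G$ and $X$ elsewhere. Its lower semicontinuity at the points of $\operatorname{gr}G$ amounts to lower semicontinuity of $G$.

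A continuous map is *light* if its fibers are totally disconnected. We use the following classical facts.

**Lemma 2.3** [9, 10]

(i) *A separable metric space that is a countable union of closed sets of dimension at most $p$ has dimension at most $p$.*

(ii) *If $\ell:M\to Q$ is a light map of compact metric spaces, then $\dim M\le\dim Q$.*

(iii) *A $\sigma$-compact metric space $Y$ with $\dim Y\le p<\infty$ contains a $\sigma$-compact set $N$ with $\dim N\le0$ and $\dim(Y\setminus N)\le p-1$.*

(iv) *A continuous map $q:E\to Q$ of compact metric spaces factors as $q=\ell\circ\pi$. Here $\pi$ maps $E$ continuously onto a compact metric space $M$, the fibers of $\pi$ are the components of the fibers of $q$, and $\ell$ is light.*

The next lemma is the case of light maps in the theorem of Tuncali and Valov.

**Lemma 2.4** [8, Theorem 1.1] *Let $\ell:M\to Q$ be a light map of compact metric spaces, $\dim Q\le p<\infty$, and $j\ge1$. Then $C(M,\mathbb R^j)$ contains a dense $G_\delta$ set of maps $g$ with the following property. For each $n\ge1$, the set of points having at least $n$ preimages under $(\ell,g):M\to Q\times\mathbb R^j$ has dimension at most $p-(n-1)j$, and it is empty if this number is negative.*

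**Lemma 2.5** *Let $Y$ be a separable metric space.*

(i) *Suppose that $\dim Y\le0$ and that a finite group acts freely on $Y$ by homeomorphisms. Then each open set $O$ meeting every orbit contains a clopen subset of $Y$ meeting every orbit exactly once.*

(ii) *Let $\tau$ be a continuous involution of $Y$ without fixed points. Let $A$ be closed with $A\cap\tau A=\emptyset$, and let $N$ be $\sigma$-compact with $\dim N\le0$. Then there is a bounded continuous function $u$ with $u\circ\tau=-u$, $u>0$ on $A$, and $u\ne0$ on $N$.*

*Proof* (i) Write $O=\bigcup_iO_i$, where each $O_i$ is clopen and disjoint from its other translates. Remove from $O_i$ all translates of $O_1,\dots,O_{i-1}$, and take the union of the remainders. This open set meets every orbit once. Its complement is the union of its other translates, so it is also closed.

(ii) Consider the Banach space of bounded continuous functions that are odd under $\tau$. If $K\subseteq N$ is compact, the functions without zeros on $K$ form an open set. This set is dense. Indeed, by (i), an odd function can be approximated on $K\cup\tau K$ by an odd locally constant function without zeros. The difference extends to an odd function of the same norm by Tietze's theorem and antisymmetrization.

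By Baire's theorem, the functions without zeros on $N$ are dense. Choose one within $1/2$ of an odd function that equals $1$ on $A$. □

## 3 Lexicographic equilibrium criteria

Criteria that are constant on components can do no more than select a component of $G(\lambda)$. To select a point inside it, we eliminate each unwanted point by comparing it with nearby points. For a set $W$ of pairs, let $W^\top$ denote its transpose.

**Lemma 3.1** *Let $E$ be a compact metric space with diagonal $\Delta$. There is an open set $W\subseteq E^2\setminus\Delta$ such that:*

(a) $\operatorname{cl}W\cap\operatorname{cl}W^\top\subseteq\Delta$;

(b) *if $x$ lies in a connected set $Y\subseteq E$ with more than one point, then there are points $y\in Y$ arbitrarily close to $x$ with $(x,y)\in W$.*

*Proof* For each $n\ge1$, cover $E$ by finitely many open balls of radius $4^{-n-1}$ with centers $z_{n,i}$. Choose pairwise disjoint closed intervals $J_{n,i}\subseteq[4^{-n},2\cdot4^{-n}]$ of positive length, and put
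$$W=\bigcup_{n,i}\{(x,y)\mid d(x,z_{n,i})<4^{-n-1},\ d(x,y)\in\operatorname{int}J_{n,i}\}.$$
Suppose that $x\ne y$ and that both $(x,y)$ and $(y,x)$ lie in $\operatorname{cl}W$. The intervals are disjoint and locally finite in $(0,\infty)$. Hence $d(x,y)$ lies in exactly one $J_{n,i}$, and both points are within $4^{-n-1}$ of $z_{n,i}$. This contradicts $d(x,y)\ge4^{-n}$ and proves (a). Property (b) holds because $d(x,\cdot)$ takes all small positive values on $Y$. □

The next lemma shows that two criteria can make the last choice between components and, at the same time, the choice within a component.

**Lemma 3.2** *Let $q:E\to Q$ be a continuous surjection of compact metric spaces. Let $Q_n$ be the set of points whose fiber has at least $n$ components, and assume that*
$$\dim Q_2\le1,\qquad\dim Q_3\le0,\qquad Q_4=\emptyset.$$
*Then there is a continuous $h:E^2\to\mathbb R^2$, vanishing on the diagonal, such that each fiber $Y$ contains a point $w$ with the following properties:*

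(i) *$h(w,y)\ge_l0$ for all $y\in Y$;*

(ii) *for each $x\in Y\setminus\{w\}$ there are a neighborhood $V$ of $x$ in $Y$, a point $y\in Y$, and $\varepsilon>0$ such that $h(x',y)+\varepsilon e<_l0$ for all $x'\in V$.*

*Proof* Factor $q=\ell\circ\pi$ as in Lemma 2.3(iv), and give $M$ a metric bounded by $1$. The fibers of $\ell$ have at most three points. Let
$$M^{(2)}=\{(a,b)\in M^2\mid\ell(a)=\ell(b)\},\qquad P=\{(a,b)\in M^{(2)}\mid a\ne b\}.$$
Let $T$ be the set of ordered triples of distinct points in a common fiber, and let $P'\subseteq P$ be its projection onto the first two coordinates. The sets $P$, $T$, and $P'$ are $\sigma$-compact, and they map with finite fibers into $Q_2$, $Q_3$, and $Q_3$, respectively. By Lemma 2.3(i) and (ii),
$$\dim P\le1,\qquad\dim T\le0,\qquad\dim P'\le0.$$

*Step* I: We divide the pairs of components according to size. Let $s(a)$ be the largest element of $\{0,1,\frac12,\frac13,\dots\}$ not exceeding $\operatorname{diam}\pi^{-1}(a)$. The function $s$ is upper semicontinuous, and $s(a)=0$ exactly when $\pi^{-1}(a)$ is a point. Take $W$ from Lemma 3.1 and put
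$$A=P\cap(\pi\times\pi)(\operatorname{cl}W).$$
This set is closed in $P$. For $t>0$, let
$$\mu(t)=\inf\bigl\{\max\{s(a),s(b)\}\mid(a,b)\in A\cap A^\top,\ d(a,b)\ge t\bigr\},$$
with $\inf\emptyset=1$. If $\mu(t)=0$, a sequence of such pairs of components shrinks to a pair of distinct points in $\operatorname{cl}W\cap\operatorname{cl}W^\top$, which is impossible. Thus $\mu$ is positive and nondecreasing. The function
$$\eta(a,b)=\int_0^{d(a,b)}\mu(t)\,dt$$
is continuous and symmetric, and it vanishes exactly on the diagonal. It satisfies $\eta(a,b)\le\max\{s(a),s(b)\}$ on $A\cap A^\top$.

On $M^{(2)}$ define
$$\hat\eta(a,b)=\min_{c:\,\ell(c)=\ell(a)}\max\{\eta(a,c),\eta(c,b)\}.$$
Then $\hat\eta\le\eta$, and $\hat\eta$ is symmetric, positive on $P$, and lower semicontinuous by compactness. On a fiber with three points, passing from $\eta$ to $\hat\eta$ replaces the largest of the three values by the middle one. In particular,
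$$\hat\eta(a,c)\le\max\{\hat\eta(a,b),\hat\eta(b,c)\}.\tag{3.1}$$
Put
$$P_0=\{(a,b)\in P\mid\max\{s(a),s(b)\}<\hat\eta(a,b)\},\qquad P_1=P\setminus P_0.$$
The set $P_0$ is symmetric, open in $M^{(2)}$, and disjoint from $A\cap A^\top$.

*Step* II: We choose a loser in each pair. By Lemma 2.3(i) and (iii), there is a $\sigma$-compact set $N$ with $P'\cap P_0\subseteq N\subseteq P_0$ such that both $N$ and $P_0\setminus N$ have dimension at most $0$. Lemma 2.5(ii) gives a bounded continuous antisymmetric function $u_1$ on $P_0$ that is positive on $A\cap P_0$ and has no zeros on $N$. Its zero set is $\sigma$-compact and has dimension at most $0$. The same lemma therefore gives a bounded continuous antisymmetric $u_2$ without zeros on that set.

Thus $u=(u_1,u_2)$ never vanishes. Put
$$R_0=\{(a,b)\in P_0\mid u(a,b)<_l0\}.$$
Then $R_0\cap A=\emptyset$. On $P'\cap P_0$, membership in $R_0$ is equivalent to $u_1<0$.

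Embed $M$ in $[0,1]^{\mathbb N}$ and let $\prec$ be the induced strict lexicographic order, which is a $\sigma$-compact relation. Put
$$R_1=\{(a,b)\in P_1\mid s(a)>s(b),\text{ or }s(a)=s(b)\text{ and }b\prec a\}.$$
If $(a,b)\in R_1$, then $s(a)\ge\hat\eta(a,b)>0$. Since $P_1$ and the sets $\{s=1/n\}$ and $\{s<1/n\}$ are $\sigma$-compact, so is $R_1$.

We say that *$a$ loses to $b$* if $(a,b)\in R_0\cup R_1$. Of two distinct points in a fiber, exactly one loses to the other. Hence each fiber either has exactly one point that loses to no other, or is a cycle of length three.

*Step* III: We remove one pair from each cycle. First, a cycle cannot contain two pairs of $R_1$. Indeed, if $(a,b),(b,c)\in R_1$, then $s(a)\ge s(b)\ge s(c)$, and (3.1) gives $s(a)\ge\hat\eta(a,c)$. Hence $(a,c)\in P_1$, and $(a,c)\in R_1$ by transitivity of the rule defining $R_1$.

Let $D_1$ be the set of pairs $(a,b)\in R_1$ that belong to a cycle. If $c$ is the third point of this cycle, then
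$$\hat\eta(a,b)\le s(a)<\hat\eta(a,c).$$
So $\eta(a,b)$ is the smallest of the three values of $\eta$, and $(a,b)$ belongs to
$$\Sigma=\bigl\{(a,b)\in P\mid\exists c:\ \ell(c)=\ell(a),\ \min\{\eta(a,c),\eta(b,c)\}\ge\eta(a,b)\bigr\}.$$
This set is closed in $P$. The point $c$ in its definition differs from $a$ and $b$, so it is unique, and by compactness it depends continuously on $(a,b)\in\Sigma$. Therefore the conditions
$$(b,c),(c,a)\in P_0,\qquad u_1(b,c)<0,\qquad u_1(c,a)<0$$
define a relatively open subset $O$ of $\Sigma$. Since $D_1=R_1\cap O$ and $P\setminus O$ is $\sigma$-compact, the set $R_1\setminus D_1$ is $\sigma$-compact.

The remaining cycles are described by
$$T_0=\{(a,b,c)\in T\mid(a,b),(b,c),(c,a)\in R_0\}.$$
Here we remove a pair of nearly least weight, an idea borrowed from voting rules such as [11]. Let $\kappa\ge0$ be continuous on $M^{(2)}$ and positive exactly on $P_0$. Apply Lemma 2.5(i) to the cyclic rotation of triples. It gives a clopen subset $\Phi$ of $T_0$ that meets every orbit once and satisfies
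$$\kappa(a,b)<2\min\{\kappa(b,c),\kappa(c,a)\},\quad\forall(a,b,c)\in\Phi.\tag{3.2}$$
Let $D_0$ be the projection of $\Phi$ onto the first two coordinates.

We claim that $D_0$ is closed in $P_0$. Let $(a_n,b_n,c_n)\in\Phi$ and $(a_n,b_n)\to(a,b)\in P_0$. We may assume that $c_n\to c$. By (3.2), both $(b,c)$ and $(c,a)$ lie in $P_0$, so $(a,b,c)\in T$. On each of the three pairs, $u_1\le0$ by continuity, and $u_1\ne0$ because the pair lies in $P'$. Hence $(a,b,c)\in T_0$. As $\Phi$ is closed in $T_0$, the claim follows.

Choose a continuous $\psi\ge0$ on $M^{(2)}$ that is positive exactly on $P_0\setminus D_0$. Let $v=\psi u$ on $P_0$ and $v=0$ elsewhere. Since $u$ is bounded, $v$ is continuous on $M^{(2)}$. Let $L\subseteq M$ be the projection of $R_1\setminus D_1$ onto the first coordinate. It is $\sigma$-compact, and $s>0$ on $L$.

We have removed exactly one pair from each cycle and nothing from the other fibers. Consequently, each fiber of $\ell$ contains exactly one point $a^*$ such that
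$$a^*\notin L\quad\text{and}\quad v(a^*,b)\ge_l0\ \text{ for all }b\text{ in that fiber}.\tag{3.3}$$

*Step* IV: We choose a point in each component. Let $\rho$ be a continuous surjection of the Cantor set $\mathcal C\subset[0,1]$ onto $E$. Put
$$t(a)=\min(\pi\rho)^{-1}(a),\qquad w(a)=\rho(t(a)).$$
For each basic clopen interval $I$ of $\mathcal C$, the set
$$M_I=\{a\mid t(a)\in I\}=\pi\rho(I)\setminus\pi\rho(\{t\in\mathcal C\mid t<\min I\})$$
is a difference of compact sets, hence $\sigma$-compact. Write $L$ and each $M_I$ as a countable union of compact pieces. Enumerate the following compact subsets of $E$:

- the sets $\pi^{-1}(K)$, where $K$ is a piece of $L$;
- the sets $\pi^{-1}(K)\cap\{x\mid d(x,\rho(I))\ge1/i\}$, where $K$ is a piece of some $M_I$ and $i\ge1$.

Let $E_n$ be the union of the first $n$ of these sets. Since $\rho(I)$ shrinks to $w(a)$ as $I$ shrinks to $t(a)$, we have:

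($\alpha$) if $a\notin L$, then $w(a)$ lies in no $E_n$;

($\beta$) if $\pi(x)=a$, and $a\in L$ or $x\ne w(a)$, then $\pi^{-1}(a)$ has more than one point, and some $E_n$ contains a neighborhood of $x$ in $\pi^{-1}(a)$.

*Step* V: We define $h$. Let $\chi\ge0$ be continuous on $E^2$ and positive exactly on $W$. With $d(x,\emptyset)=\infty$, put
$$\theta(x,y)=\sum_{n\ge1}2^{-n}\min\{1,d(x,E_n)\}\,\max\{0,d(x,y)-1/n\}.$$
For $q(x)=q(y)$, let
$$h(x,y)=v(\pi(x),\pi(y))+\chi(x,y)\bigl(\theta(x,y),-1\bigr).\tag{3.4}$$
This map is continuous and vanishes on the diagonal. Extend it continuously to $E^2$.

Fix a fiber $Y$ of $q$. Take the corresponding $a^*$ from (3.3), and let $w=w(a^*)$. By ($\alpha$), $\theta(w,y)>0$ for $y\ne w$. So for $x=w$ both terms of (3.4) are lexicographically nonnegative, which proves (i).

Now let $x\in Y\setminus\{w\}$ and $a=\pi(x)$. Since $Y$ has finitely many components, $\pi^{-1}(a)$ is open in $Y$.

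Suppose first that $v(a,b)<_l0$ for some $b$. Then $(a,b)\in R_0$, so $(a,b)\notin A$. Fix $y\in\pi^{-1}(b)$. For all $x'\in\pi^{-1}(a)$ we have $\chi(x',y)=0$, and hence $h(x',y)=v(a,b)$. This gives (ii).

Otherwise, the uniqueness of $a^*$ shows that $a\in L$ or $a=a^*$. In both cases ($\beta$) applies, so some $E_n$ contains a neighborhood $V$ of $x$ in $\pi^{-1}(a)$. By Lemma 3.1(b), there is $y\in\pi^{-1}(a)$ with $(x,y)\in W$ and $d(x,y)<1/n$. Shrink $V$ and choose $\varepsilon>0$ so that $d(x',y)<1/n$ and $\chi(x',y)>\varepsilon$ on $V$. For $x'\in V$, the terms of $\theta(x',y)$ with index at least $n$ vanish because $x'\in E_n$, and the others vanish because $d(x',y)<1/n$. Thus $h(x',y)=(0,-\chi(x',y))$, and (ii) follows. □

**Theorem 3.3** *Let $G:\Lambda\to2^X$ be a constraint map.*

(i) *If $\dim\Lambda\le p<\infty$, then $G$ is resolved by a system of $\max\{p+1,3\}$ equilibrium criteria.*

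(ii) *If all values of $G$ are connected, then $G$ is resolved by two equilibrium criteria, whatever the dimension of $\Lambda$.*

*Proof* (i) Let $E=\operatorname{gr}G$, and factor the projection $E\to\Lambda$ as $\ell\circ\pi$ by Lemma 2.3(iv). Put $j=\max\{p-1,1\}$ and take $g:M\to\mathbb R^j$ from Lemma 2.4. We have
$$p-j\le1,\qquad p-2j\le0,\qquad p-3j<0.$$
Hence each fiber of $q=(\ell,g)\circ\pi$ is a union of at most three fibers of $\pi$, which are its components, and $q:E\to q(E)$ satisfies the assumptions of Lemma 3.2. Take $h$ from that lemma. For $\mathbf x=(x,\lambda)$ and $\mathbf y=(y,\lambda)$ in $E$, define
$$F(x,y,\lambda)=\bigl(g(\pi(\mathbf y))-g(\pi(\mathbf x)),\,h(\mathbf x,\mathbf y)\bigr)\in\mathbb R^{j+2}.$$

Fix $\lambda$. The lexicographic minimizers of $g\circ\pi$ on $G(\lambda)\times\{\lambda\}$ form a fiber $Y$ of $q$, and
$$x\in\tilde S_F(\lambda,\varepsilon)\iff\mathbf x\in Y\ \text{ and }\ h(\mathbf x,\mathbf y)+\varepsilon e\ge_l0,\ \forall\mathbf y\in Y.$$
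By Lemma 3.2(i), the point $w\in Y$ gives a solution. If $U$ is an open neighborhood of $w$, then $Y\setminus U$ is covered by finitely many of the neighborhoods in Lemma 3.2(ii). Hence $\tilde S_F(\lambda,\varepsilon)\times\{\lambda\}\subseteq U$ for all small $\varepsilon\ge0$. Thus $F$ resolves $G$.

(ii) Apply Lemma 3.2 directly to the projection $E\to\Lambda$, for which $Q_2=\emptyset$, and take $F=h$. □

The following example shows that the bound in (i) is attained for every $p\ge2$. Its obstruction is the classical one behind the genus of the antipodal covering [12].

**Example 3.4** (The number $p+1$ cannot be lowered) Let $p\ge1$, let $X$ be the unit ball of $\mathbb R^{p+1}$, and let $\Lambda=\mathbb{RP}^p$ be the space of lines through the origin. Let $\varphi(x,\lambda)=-\|\Pi_\lambda x\|^2$, where $\Pi_\lambda$ is the orthogonal projection onto $\lambda$. Then $G(\lambda)=\operatorname{argmin}_X\varphi(\cdot,\lambda)$ consists of the two unit vectors on $\lambda$, and $G$ is a lower semicontinuous constraint map.

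Let $F$ be a system of $k\le p$ equilibrium criteria. The Borsuk–Ulam theorem, applied to $x\mapsto F(x,-x,\mathbb Rx)$ on the sphere $S^p$, gives a unit vector $x$ with
$$F(x,-x,\mathbb Rx)=F(-x,x,\mathbb Rx).$$
Since $F$ vanishes on the diagonal, either both points of $G(\mathbb Rx)$ are solutions or neither is.

## 4 Lexicographic optimization criteria

For $k\ge1$, consider the width
$$\omega_k(X)=\inf_{\gamma\in C(X,\mathbb R^k)}\max\{d(x,y)\mid\gamma(x)=\gamma(y)\}.$$
It measures how well $k$ fixed functions can separate the points of $X$. We first show that, in the worst case, nothing is gained by adapting the objectives to the constraint map and to the parameter. The proof uses the diagonal argument for universal sets from descriptive set theory; see [13].

**Theorem 4.1** *For every constraint map $G:\Lambda\to2^X$ and every $k\ge1$,*
$$\inf_{g\in C(X\times\Lambda,\mathbb R^k)}\ \sup_{\lambda\in\Lambda}\operatorname{diam}S_g(\lambda)\le\omega_k(X).\tag{4.1}$$
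*If $\Lambda$ is uncountable, there is a constraint map for which equality holds for all $k$. More precisely, for this map and each $g\in C(X\times\Lambda,\mathbb R^k)$, some $\lambda$ satisfies $\operatorname{diam}S_g(\lambda)\ge\omega_k(X)$.*

*Proof* If $g(x,\lambda)=\gamma(x)$, then $S_g(\lambda)$ lies in a fiber of $\gamma$. This gives (4.1).

*Step* I: We construct $G$. The uncountable compact metric space $\Lambda$ contains a Cantor set $\mathcal C$. The closed subsets of $X\times\Lambda$ that project onto $\Lambda$ form a compact space $\mathcal H$ in the Hausdorff metric. Choose a continuous surjection $c\mapsto H_c$ of $\mathcal C$ onto $\mathcal H$, and put
$$G(\lambda)=\{x\mid(x,c)\in H_c\text{ for some }c\in\mathcal C\text{ with }d(\lambda,c)=d(\lambda,\mathcal C)\}.$$
The values are nonempty because each $H_c$ projects onto $\Lambda$. The graph is closed by the compactness of $\mathcal C$ and the continuity of $c\mapsto H_c$.

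If $G'$ is any constraint map, then $\operatorname{gr}G'=H_c$ for some $c\in\mathcal C$, and so $G(c)=G'(c)$. Thus $G$ agrees with every constraint map at some parameter.

*Step* II: We find a tie. Given $g$, put
$$G'(\lambda)=\{x\in X\mid\exists y\in X:\ d(x,y)\ge\omega_k(X),\ g(x,\lambda)=g(y,\lambda)\}.$$
Its values are nonempty by the definition of $\omega_k(X)$, and its graph is closed by compactness. Choose $c$ with $G(c)=G'(c)$, and let $x\in S_g(c)$. A point $y$ witnessing $x\in G'(c)$ also lies in $G'(c)$, with $x$ as its witness. Since $g(y,c)=g(x,c)$, we get $y\in S_g(c)$. Hence $\operatorname{diam}S_g(c)\ge\omega_k(X)$. □

Lower semicontinuity removes this obstruction. The next theorem can be read as a parametric variational principle in which convexity is replaced by additional criteria.

**Theorem 4.2** *Let $G$ be a lower semicontinuous constraint map, and let $\dim\Lambda\le p<\infty$. Then the systems of $p+1$ optimization criteria that resolve $G$ are dense in $C(\operatorname{gr}G,\mathbb R^{p+1})$.*

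*Proof* Put $E=\operatorname{gr}G$.

*Step* I: Let $D\subseteq\Lambda$ be compact with $\dim D\le r$. We show that for a dense $G_\delta$ set of $g\in C(E,\mathbb R)$, the set $S_g(\lambda)$ has at most $r+1$ points for every $\lambda\in D$.

Let $\mathcal U_\delta$ consist of those $g$ for which each $S_g(\lambda)$, $\lambda\in D$, is covered by $r+1$ open balls of radius $\delta$. By Berge's maximum theorem, $(g,\lambda)\mapsto S_g(\lambda)$ is upper semicontinuous. Since $D$ is compact, $\mathcal U_\delta$ is open.

To prove density, fix $g$ and $\varepsilon>0$. The function $\nu(\lambda)=\min_{G(\lambda)}g(\cdot,\lambda)$ is continuous. For each $\lambda_0\in D$, choose an open ball $B$ of radius at most $\delta$ around a point of $S_g(\lambda_0)$, and an open neighborhood $U$ of $\lambda_0$, such that
$$g<\nu+\varepsilon\ \text{ on }E\cap(B\times U),\qquad G(\lambda)\cap B\ne\emptyset,\quad\forall\lambda\in U.$$
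Passing to a refinement, we obtain finitely many pairs $(B_i,U_i)$ with these two properties such that each point of $D$ lies in at least one and at most $r+1$ of the open sets $U_i$. Take continuous $b_i\ge0$ on $E$, positive exactly on $E\cap(B_i\times U_i)$, with $\sum_ib_i\le\varepsilon$. Put
$$g'=\max\{g,\nu+\varepsilon\}-\sum_ib_i.$$
Then $\|g'-g\|\le\varepsilon$. For $\lambda\in D$, the minimum of $g'$ on $G(\lambda)$ is less than $\nu(\lambda)+\varepsilon$. Outside the balls $B_i$ with $\lambda\in U_i$, we have $g'\ge\nu(\lambda)+\varepsilon$. Hence $g'\in\mathcal U_\delta$. The set $\bigcap_n\mathcal U_{1/n}$ has the required property.

*Step* II: We choose the criteria. By Lemma 2.3(iii), there is a $\sigma$-compact $N\subseteq\Lambda$ with $\dim N\le0$ and $\dim(\Lambda\setminus N)\le p-1$. Apply Step I to $\Lambda$ with $r=p$, and to countably many compact sets with union $N$ with $r=0$. We obtain a dense set of functions $g_1$ for which $S_{g_1}(\lambda)$ is always finite and is a singleton for $\lambda\in N$. If $p=0$, then $N=\Lambda$, and we are done.

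Let $p\ge1$ and fix such a $g_1$. The graph of $S_{g_1}$ is compact, and so are the sets
$$\Lambda_n=\{\lambda\mid\operatorname{diam}S_{g_1}(\lambda)\ge1/n\},\qquad M_n=\operatorname{gr}S_{g_1}\cap(X\times\Lambda_n).$$
Since $\Lambda_n\cap N=\emptyset$, we have $\dim\Lambda_n\le p-1$. The projection $M_n\to\Lambda_n$ has finite fibers. By Lemma 2.4, a dense $G_\delta$ set of maps in $C(M_n,\mathbb R^p)$ are injective on each of these fibers.

The restriction map $C(E,\mathbb R^p)\to C(M_n,\mathbb R^p)$ is continuous and open. Baire's theorem therefore gives a dense set of $(g_2,\dots,g_{p+1})$ with this injectivity property for all $n$. For each such choice, $g=(g_1,\dots,g_{p+1})$ has exactly one lexicographic minimizer on every $G(\lambda)$. Remark 2.2(i) completes the proof. □

Example 3.4 shows that $p+1$ cannot be replaced by $p$ in Theorem 4.2. The next example concerns its continuity assumption.

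**Example 4.3** (The lower semicontinuity of $G$ cannot be dropped) Let $X$ be the unit ball of $\mathbb R^m$, $m\ge2$, let $\Lambda=[0,1]$, and take $G$ from Theorem 4.1. By Whitney's theorem, the closed set $\operatorname{gr}G$ is the zero set of a nonnegative $C^\infty$ function $\varphi$ on $\mathbb R^{m+1}$. (The same device is used for bilevel programs in [14].) Then $G(\lambda)=\operatorname{argmin}_X\varphi(\cdot,\lambda)$.

The Borsuk–Ulam theorem gives $\omega_k(X)=2$ for $k<m$. Hence, whichever $m-1$ continuous objectives are ranked after $\varphi$, there is a parameter at which two antipodal unit vectors are both optimal. On the other hand, three equilibrium criteria resolve $G$ by Theorem 3.3.

If $X$ is the Hilbert cube instead, it contains spheres of every dimension, so $\omega_k(X)>0$ for all $k$. No finite system of optimization criteria then resolves the map of Theorem 4.1, while three equilibrium criteria still do.

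**Corollary 4.4** *Let $m,p\ge2$, and let $X$ be the unit ball of $\mathbb R^m$. Over all compact metric parameter spaces of dimension at most $p$, the least number of criteria that always suffices to resolve a constraint map is as follows.*

| Constraint maps | Equilibrium criteria | Optimization criteria |
|---|---|---|
| All | $\min\{m,p+1\}$ | $m$ |
| Lower semicontinuous | $\min\{m,p+1\}$ | $\min\{m,p+1\}$ |

*The numbers are the same if only unique solvability at every parameter is required.*

*Proof* The $m$ coordinates resolve every constraint map. The other upper bounds are Theorems 3.3 and 4.2. The lower bounds follow from Example 4.3 and from Example 3.4, placed in a subspace of dimension $\min\{m,p+1\}$. Both examples exclude unique solvability itself. □

## 5 Conclusions

For compact metric spaces and lower-level solution maps with nonempty values and a closed graph, the number of equilibrium criteria needed for uniqueness is bounded in terms of the dimension of the parameter space. The number of optimization criteria admits such a bound under lower semicontinuity, but not in general.

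The exact worst-case number of equilibrium criteria is not determined here for $p\le1$; for $p=1$ it is two or three. The bifunctions of Theorem 3.3 are continuous but need not be monotone, and we do not know whether monotone ones admit a bound that depends only on $p$.
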